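# A sample of loops suffices to identify the class DBW ∩ DCW of ω-languages from positive data and membership queries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Angluin showed that positive data and membership queries suffice to identify the class $\mathrm{DBW} \cap \mathrm{DCW}$ in the limit with polynomial time and data [3]. Her algorithm looks in the examples for ω-words that tell states apart. Its analysis takes three facts from Maler and Pnueli [9]: a normal form for the accepting states, Staiger's theorem that the right congruence of such a language carries a recognizer for it [10], and a quadratic bound on the size of the words needed to distinguish states.

We give a self-contained proof that needs none of these facts. The examples have only to reach the states of an automaton for the target and go around loops there. The learner repeats substrings of the examples to form periodic experiments, and then applies the classical refinement procedure for finite strings [2]. One short pumping argument shows that the result is correct.

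The bounds also improve. For a target with $n$ states, the characteristic sample has size $O(n^2)$ instead of $O(n^3)$, and the running time is polynomial in the size of the sample alone. Appendix A compares the proof with earlier work.

## 2 Preliminaries

We fix a finite ordered alphabet $\Sigma$ and write $\varepsilon$ for the empty string. Applied to strings, "least" refers to the length-lex order. A pair $(u,v)$ of finite strings with $v \neq \varepsilon$ represents the ω-word $uv^\omega$ and has size $|u|+|v|$. For a finite set $S$ of pairs, $\mathit{size}(S)$ is their total size.

An automaton $M = (Q, q_0, \delta, F)$ has a finite state set $Q$, an initial state $q_0$, a total transition function $\delta : Q \times \Sigma \to Q$, and a set $F \subseteq Q$. A state **recurs** on an ω-word $w$ if the run on $w$ visits it infinitely often. A deterministic Büchi (DBW) automaton accepts $w$ when some state of $F$ recurs on $w$, and the states of $F$ are called accepting. A deterministic co-Büchi (DCW) automaton accepts $w$ when no state of $F$ recurs on $w$, and the states of $F$ are called rejecting. In either case $L(M)$ is the set of accepted words.

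### 2.1 The class DBW ∩ DCW

A language $L$ is in $\mathrm{DBW} \cap \mathrm{DCW}$ if $L = L(B) = L(C)$ for a DBW automaton $B$ and a DCW automaton $C$. We write $\mathit{size}(L)$ for the smallest possible number of states of $B$.

An ω-word $w$ **separates** the strings $x$ and $x'$ if exactly one of $xw$ and $x'w$ is in $L$. We write $x \equiv x'$ if no ω-word separates them. This equivalence is a **right congruence**, that is, it is preserved by appending the same symbol to both strings. If $x$ and $x'$ reach the same state of an automaton for $L$, then $x \equiv x'$.

### 2.2 Positive data and queries

We use the model of [3]. A **positive sample** of $L$ is a finite set of pairs that represent words of $L$. The learner is given a positive sample, asks queries, and outputs a DBW automaton. A **membership query** asks whether a given pair represents a word of $L$. A **restricted subset query** asks whether $L(M) \subseteq L$ for a given DBW automaton $M$.

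The learner **identifies** a class **in the limit with polynomial time and data** if the following hold for all $L$ in the class, with polynomials that do not depend on $L$.

1. On every positive sample $S$ of $L$, the learner halts in time polynomial in $\mathit{size}(S)$ and $\mathit{size}(L)$.

2. Some positive sample $S_L$, of size polynomial in $\mathit{size}(L)$, is **characteristic**: the learner outputs one and the same automaton on all positive samples containing $S_L$, and this automaton recognizes $L$.

Condition (2) implies convergence on every positive presentation of $L$, that is, on every increasing sequence of positive samples that exhausts the pairs representing words of $L$. Indeed, all but finitely many terms of such a sequence contain $S_L$.

## 3 Identifiability of DBW ∩ DCW

Our main result is Theorem 1 of [3], with sharper bounds.

**Theorem 1.** *Positive data and membership queries suffice to identify* $\mathrm{DBW} \cap \mathrm{DCW}$ *in the limit with polynomial time and data. The learner runs in time polynomial in the size of its sample, and each language of size $n$ has a characteristic sample of size less than $6n^2$.*

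The language $\{uv^\omega\}$ has a DBW automaton with $|u|+|v|+1$ states, so a restricted subset query can take the place of a membership query. As in [3], this gives the following.

**Corollary 2.** *Theorem 1 also holds with restricted subset queries in place of membership queries.*

For the proof, fix $L \in \mathrm{DBW} \cap \mathrm{DCW}$, a DBW automaton $B$ for $L$ with $n = \mathit{size}(L)$ states, and any DCW automaton $C$ for $L$. The automaton $C$ is used only in the next lemma. The device of alternating high powers of two strings comes from Maler and Pnueli's method of resolving conflicts between loops [9]; see also [1].

**Lemma 3.** *There do not exist a nonempty set $X \subseteq \Sigma^*$ and nonempty strings $y$ and $z$ such that, for every $x \in X$,*

$$xy \in X, \qquad xz \in X, \qquad xy^\omega \in L, \qquad xz^\omega \notin L.$$

*Proof.* Suppose they exist, and let $N$ bound the numbers of states of $B$ and $C$. For any $x \in X$, two of the strings $x, xy, \ldots, xy^N$ reach the same state of $B$, and the run on $xy^\omega$ repeats the segment between them forever. Hence $B$ enters an accepting state while reading $y^N$ after $x$. Likewise, $C$ enters a rejecting state while reading $z^N$ after $x$. In the word $x(y^Nz^N)^\omega$, the prefix before each block $y^N$ or $z^N$ belongs to $X$. So $B$ accepts this word and $C$ rejects it, a contradiction. □

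All states of $B$ are reachable, by minimality. Let $x_q$ be the least string that reaches the state $q$. Call $q$ **live** if $x_q$ is a prefix of a word of $L$. A **loop** at $q$ is a nonempty string $y$ that leads from $q$ to $q$. It is **accepting** if an accepting state is entered along the way, and **rejecting** otherwise. Thus a loop $y$ at $q$ is accepting exactly when $x_qy^\omega \in L$.

For a sample $S$, let $\mathit{sub}(S)$ consist of $\varepsilon$ and all contiguous substrings of the strings $u$ with $(u,v) \in S$. A positive sample $S$ is a **covering sample** if, for every live state $q$, the set $\mathit{sub}(S)$ contains

1. the string $x_q$,
2. an accepting loop at $q$, if there is one, and
3. a rejecting loop at $q$, if there is one.

Adding positive examples to a covering sample leaves it covering.

**Lemma 4.** *There is a covering sample $S_L$ consisting of at most $n$ pairs, each of size less than $6n$.*

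*Proof.* Let $q$ be live. Let $y$ be a shortest accepting loop at $q$ and $z$ a shortest rejecting loop at $q$, with $\varepsilon$ in place of a loop that does not exist. Going to an accepting state and back by shortest paths gives $|y| < 2n$. A shortest cycle among the non-accepting states gives $|z| \le n$.

Because $q$ is live, some string $t$ with $|t| < n$ leads from $q$ to an accepting state that has a loop $v$ with $|v| \le n$. Also $|x_q| < n$. The pair $(x_qyzt, v)$ therefore represents a word of $L$ and has size less than $6n$. Let $S_L$ contain one such pair for each live $q$. □

We can now prove Theorem 1.

*Proof.* Given a sample $S$, the learner forms a set $P$ of strings and a set $E$ of experiments:

$$P = \mathit{sub}(S) \cup \mathit{sub}(S)\Sigma, \qquad E = \{y^\omega : y \in P,\ y \neq \varepsilon\}.$$

For arbitrary strings $x$ and $x'$, write $x \sim x'$ if no experiment in the current set $E$ separates them. Experiments are stored as pairs, so this can be tested with $2|E|$ membership queries. The learner repeats the following step, taken from [2], for as long as it applies.

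> If $x, x' \in P$ satisfy $x \sim x'$ but are separated by $\sigma e$ for some $\sigma \in \Sigma$ and $e \in E$, add $\sigma e$ to $E$.

From now on, $\sim$ refers to the final set $E$. Let $[x]$ be the least $p \in P$ with $p \sim x$, or $\varepsilon$ if there is none. The learner outputs $M = (Q, \varepsilon, \delta, F)$, where

$$Q = \{[p] : p \in P\}, \qquad \delta(s,\sigma) = [s\sigma],$$

$$F = \{s \in Q : sy \sim s \text{ and } sy^\omega \in L \text{ for some nonempty } y \in P\}.$$

*Running time.* Let $m = \mathit{size}(S)+1$. The set $P$ has $O(|\Sigma|m^2)$ strings, each of length at most $m$. Every step splits a class of $P$, so there are fewer than $|P|$ steps. There are thus at most $2|P|$ experiments, each of size at most $m+|P|$, and the time is polynomial in $m$.

Now let $S$ be any covering sample. We show that $M$ recognizes $L$ and does not depend on $S$. The sample $S_L$ of Lemma 4 is then characteristic, as required.

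*Transitions.* First, $P$ contains the least string of each class of $\equiv$. This is clear for $\varepsilon$. Otherwise write that string as $x\sigma$, and let $x$ reach the state $q$ of $B$. Since $x_q\sigma \equiv x\sigma$, minimality gives $x = x_q$. Moreover $q$ is live, since otherwise $x \equiv x\sigma$. Hence $x\sigma \in P$.

Next, $\sim$ is a right congruence on all of $\Sigma^*$. Given $x \sim x'$, choose $p \equiv x$ and $p' \equiv x'$ in $P$. Since $\equiv$ refines $\sim$, we have $p \sim p'$. The refinement step no longer applies, so for every $\sigma \in \Sigma$,

$$x\sigma \equiv p\sigma \sim p'\sigma \equiv x'\sigma.$$

The least string of a class of $\sim$ is also least in its class of $\equiv$, so it is in $P$. Thus $[x]$ is the least of all strings $\sim$-equivalent to $x$. By induction on $|x|$, the string $x$ leads $M$ to the state $[x]$.

*Acceptance.* We claim that

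$$\text{if a state } s \text{ of } M \text{ recurs on } w, \text{ then } s \in F \iff w \in L. \tag{$*$}$$

Infinitely many prefixes of $w$ lead $M$ to $s$, and infinitely many of these lead $B$ to a single state $q$. So $q$ recurs on $w$, and $x_q \sim s$. Every loop $y$ at $q$ satisfies $sy \sim x_qy \equiv x_q \sim s$. If this loop is in $P$, then $y^\omega$ is an experiment, so $sy^\omega \in L$ exactly when the loop is accepting.

Suppose $w \in L$. Then $q$ is live, and the run of $B$ on $w$ contains an accepting loop at $q$. Because $S$ is covering, $P$ contains an accepting loop at $q$, and this loop witnesses $s \in F$.

Suppose instead that $w \notin L$, but that some $y \in P$ witnesses $s \in F$. Since $y^\omega$ is an experiment, $x_qy^\omega \in L$, so $q$ is live. The run of $B$ on $w$ eventually avoids accepting states, so there is a rejecting loop at $q$. Hence $P$ contains a rejecting loop $z$ at $q$. We now have

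$$sy \sim s, \qquad sz \sim s, \qquad sy^\omega \in L, \qquad sz^\omega \notin L.$$

Because $\sim$ is a right congruence and $y^\omega, z^\omega \in E$, these four statements remain true with any $x \sim s$ in place of $s$. This contradicts Lemma 3 for $X = \{x : x \sim s\}$, and proves $(*)$. Some state recurs on every word, so $L(M) = L$.

*Independence of the sample.* If $x \sim x'$, then $x$ and $x'$ reach the same state of $M$, which recognizes $L$, so $x \equiv x'$. The two relations therefore coincide, and $Q$ and $\delta$ depend only on $L$. Each $s \in F$ recurs on a word of $L$, namely $sy^\omega$ for its witness $y$. By $(*)$, $F$ is exactly the set of states that recur on some word of $L$, so $F$ too depends only on $L$. □

## A Appendix: Comparison with the proof in [3]

### A.1 What is no longer needed

The proof in [3] is the simplest earlier proof known to us. It requires four results before the learner can be analyzed.

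1. A DBW automaton for $L$ can be made weak, so that each strongly connected component is wholly accepting or wholly non-accepting. This goes back to Landweber [6].
2. The classes of $\equiv$ are the states of a canonical recognizer for $L$.
3. Any two of its states are distinguished by a pair of size at most $n^2$.
4. A small set of such pairs distinguishes all the states and can be embedded in positive examples.

The first three are cited there and the fourth is proved. Here Lemmas 3 and 4 are the only preparation. Partition refinement still occurs, but inside the learner, where it replaces the search for new states. No distinguishing word is placed in the sample, and the learner does not search its hypothesis for cycles.

The saving comes from the order of the argument. In [3], the experiments must first be shown to separate all inequivalent strings, and correctness then follows from the theory of the canonical recognizer. Here the experiments $y^\omega$ and $z^\omega$ give the hypotheses of Lemma 3 on a whole class of $\sim$, whether or not that class is known to be a class of $\equiv$. Correctness comes first, and separation follows in one line.

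### A.2 Related methods

The learners of Angluin and Fisman [4] and of Bohn and Löding [5] handle larger classes, using positive and negative examples. Their characteristic samples also contain distinguishing words, and their polynomial bounds apply to $\mathrm{DBW} \cap \mathrm{DCW}$ by way of item (2).

Querying a loop to decide whether a state is accepting is done in [3] and [1]. Löding [7] minimizes a given weak automaton by refinement on finite strings, starting from a coloring computed from its components. Our initial partition plays a similar role, but is obtained from membership queries alone. For the relation $\equiv$ and a weak automaton, the counterpart of $(*)$ appears in the proof of Theorem 4.6 of Löding and Stachon [8].

### A.3 Other consequences

The automaton $M$ obtained from a covering sample has one state for each class of $\equiv$, and it is weak by $(*)$. Thus item (2) is a consequence of our proof.

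Item (3) follows with a linear bound. On the sample $S_L$ constructed in Lemma 4, every string of $P$ has length less than $5n$. There are fewer than $n$ refinement steps, because $\sim$ never has more than $n$ classes. Every experiment therefore has size less than $6n$. Since $\sim$ equals $\equiv$ at the end, we obtain the following.

**Corollary 5.** *If* $L \in \mathrm{DBW} \cap \mathrm{DCW}$ *has size $n$ and $x \not\equiv x'$, then $x$ and $x'$ are separated by a word $uv^\omega$ with $|u|+|v| < 6n$.*
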